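# How Badly Can Cokriging Lose to Kriging When Measurement Error Is Ignored?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cokriging loses its guaranteed advantage over kriging when the data carry a measurement error that both predictors ignore. We study the worst loss over all sampling designs, for $p$ standardized processes on the line with proportional exponential covariances and independent errors of common variance at most one. If the correlation matrix of the variables is within $\delta$ of the identity in spectral norm, there is a threshold at $\delta$ of order $1/\log p$. Below it, the worst ratio of mean squared errors tends to one as $p$ grows. Above it, an example with two observations per variable makes the ratio grow faster than any power of $p$. For fixed $0<\delta<1$ the worst ratio grows exponentially in $p$, and no faster.

---

Zhang and Cai (2015) compared cokriging with kriging for two processes with proportional exponential covariances and correlation coefficient $r$. The two predictors agree when the processes share their sampling sites. When the auxiliary process is sampled twice as densely, the ratio of the prediction variances tends to $1-r^2/2$. Their proof also shows that this gain is obtained safely, because the predictor has only six nonzero weights, none larger than $1/2$ in absolute value. In this note, we determine how far such stability extends to other designs and to more variables.

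The size of the weights governs the effect of errors in the data. It also governs whether a predictor converges for every continuous sample path (Vazquez and Bect, 2009). For kriging with an exponential covariance on the line, the matter is settled by the Markov property. Later theory for cokriging has treated equivalent Gaussian measures (Bachoc et al., 2022) and the dependence of the gain on the design and on parameter estimation (Chen, Fan and Wang, 2026). We know of no answers to the following questions:

- With two variables, can some design give weights of larger absolute sum than those of Zhang and Cai?
- With more variables and a fixed model, are the weights bounded over all designs?
- Does a well-conditioned correlation matrix keep them bounded, however many variables there are?

The answers turn out to be no (in the limit of their design), yes and no.

Let $\mathbf Y(s)=(Y_1(s),\ldots,Y_p(s))'$, $s\in\mathbb R$, $p\ge2$, be a Gaussian process with mean 0 and

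$$
\operatorname{Cov}(\mathbf Y(s),\mathbf Y(t))=V\exp(-\alpha|s-t|), \tag{1}
$$

where $\alpha>0$ and the positive definite correlation matrix $V$ are known. A design consists of arbitrary finite sets $O_1,\ldots,O_p$, with $Y_j$ observed on $O_j$. Write the cokriging predictor of $Y_1(0)$ as

$$
\tilde Y_1(0)=\sum_{j=1}^p\sum_{s\in O_j}w_j(s)Y_j(s).
$$

Let $w$ be the vector of all these weights, and let $\hat w$ be the vector of kriging weights, padded with zeros. Denote the cokriging and kriging variances by $\tilde\sigma^2\le\hat\sigma^2$. We will use a familiar property of the exponential model: kriging weights are nonnegative, at most two of them are nonzero, and their sum is less than 1 unless the target is itself observed.

Now add to each observation an independent error with mean 0 and variance $\eta^2$, where $0<\eta\le1$, and leave the weights unchanged. The efficiency of kriging relative to cokriging becomes

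$$
\rho=\frac{\tilde\sigma^2+\eta^2\|w\|_2^2}{\hat\sigma^2+\eta^2\|\hat w\|_2^2}. \tag{2}
$$

In the design of Zhang and Cai, $\hat\sigma^2\sim2\alpha/n$ and $\tilde\sigma^2\sim(2-r^2)\alpha/n$, where $1/n$ is the spacing of the auxiliary sites. Two of the weights tend to $1/2$ and the other four to $\pm r/2$. Hence, for $\eta^2=\lambda\alpha/n$,

$$
\rho\to1+2r^2\,\frac{\lambda-1}{\lambda+4}.
$$

This limit runs from their value $1-r^2/2$ up to $1+2r^2$, so the loss is always mild.

Let $R(p,\delta)$ be the supremum of $\rho$ over all designs, all $0<\eta\le1$ and all $V$ with $\|V-I\|\le\delta$, where $\|\cdot\|$ is the spectral norm. Our main result is that, as $p\to\infty$,

$$
R(p,c/\log p)\to1\qquad\text{if } 0<c<1/10, \tag{3}
$$

whereas, for all large $p$,

$$
R(p,c/\log p)\ge\exp(p^{\beta})\qquad\text{if } c>2\pi \text{ and } 0<\beta<1-2\pi/c. \tag{4}
$$

Moreover, for each fixed $0<\delta<1$ there are $c_1,c_2>0$ such that, for all large $p$,

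$$
e^{c_1p}\le R(p,\delta)\le e^{c_2p}. \tag{5}
$$

Large weights are to be expected when the auxiliary variables are nearly collinear. That is not the cause in (4), where the condition number of $V$ tends to 1. The instability comes from the way the sites of different variables interlace.

These are worst-case statements. The example behind them needs very many variables and tightly clustered sites, and cokriging regains its advantage if the error is correctly included in the model. We obtain the order of the threshold, but do not close the gap between the constants $1/10$ and $2\pi$.

The upper bounds will be deduced from bounds on the weights. If $S$ is the sum of the kriging weights, then $\hat\sigma^2\ge1-S$ and $\|\hat w\|_2^2\ge S^2/2$. The denominator of (2) is therefore at least $\eta^2(1-S+S^2/2)\ge\eta^2/2$. Together with $\tilde\sigma\le\hat\sigma$ and the triangle inequality, this gives

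$$
\rho\le1+2\|w\|_1^2,\qquad \sqrt\rho\le1+\sqrt2\,\|w-\hat w\|_2. \tag{6}
$$

We begin with the first two questions. *Under model (1), every design satisfies*

$$
\|w\|_1\le p/\sqrt{\det V}, \tag{7}
$$

*and if $p=2$ and $V_{12}=r$, every design satisfies*

$$
\|w\|_1\le1+2|r|. \tag{8}
$$

The weights of Zhang and Cai have absolute sum tending to $1+2|r|$, so (8) is sharp and their design is asymptotically extremal. Since $\det V\ge(1-\delta)^p$, inequalities (6) and (7) give the upper bound in (5).

Both claims rest on a maximum principle. Give the observations arbitrary values in $[-1,1]$, and let $\mathbf y(s)$ be the resulting cokriging prediction of the whole vector $\mathbf Y(s)$. The largest possible value of $|y_1(0)|$ is $\|w\|_1$. Put $T=\{0\}\cup O_1\cup\cdots\cup O_p$. For $s\in T$, write

$$
\mathbf Y(s)=\sum_{t\in T\setminus\{s\}}\lambda_{st}\mathbf Y(t)+\mathbf U,
$$

where the $\lambda_{st}$ are the univariate kriging weights. By (1), $\mathbf U$ is independent of $\{\mathbf Y(t),t\in T\setminus\{s\}\}$, and its covariance matrix is a positive multiple of $V$. Condition first on these vectors and on the components observed at $s$, and then on the data. With $\mathbf e_j$ denoting the $j$th coordinate vector, we obtain

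$$
\mathbf y(s)-\sum_{t\ne s}\lambda_{st}\mathbf y(t)\in\operatorname{span}\{V\mathbf e_j: s\in O_j\}. \tag{9}
$$

Suppose $F$ is a convex function on $\mathbb R^p$ such that

$$
F(\mathbf y)\le F(\mathbf x)\quad\text{whenever}\quad \mathbf y-\mathbf x\in\operatorname{span}\{V\mathbf e_j:|y_j|\le1\}. \tag{10}
$$

Let $s$ maximize $F(\mathbf y(s))$ over $T$, and let $\theta=\sum_t\lambda_{st}<1$. Then (9), (10) and convexity give $F(\mathbf y(s))\le\theta F(\mathbf y(s))+(1-\theta)F(\mathbf 0)$. Consequently,

$$
F(\mathbf y(t))\le F(\mathbf 0)\quad\text{for all }t\in T. \tag{11}
$$

For $p=2$, take $F(\mathbf y)=\max\{|y_1-ry_2|,\ |y_2-ry_1|,\ 1+|r|\}$. Condition (10) is immediate if both coordinates of $\mathbf y$ lie in $[-1,1]$, or if neither does. If only $y_2$ does, then $y_1-ry_2=x_1-rx_2$ and

$$
|y_2-ry_1|=|(1-r^2)y_2-r(y_1-ry_2)|\le1-r^2+|r|F(\mathbf x)\le F(\mathbf x).
$$

The remaining case is symmetric. At every sampling site one of the two coordinates lies in $[-1,1]$, so (11) gives $|y_1|\le1+2|r|$ there. If 0 is not a sampling site, (9) carries the bound to it. This proves (8).

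For general $p$, condition (10) asks for convex sets that are invariant under certain orthogonal projections. Such questions arise in the theory of successive projections (Aharoni, Duchet and Wajnryb, 1984; Bárány, Goodman and Pollack, 1991; Güntürk and Thao, 2019). A recent preprint (arXiv:2612.41547, Appendix B.4) traps the projected points in a region built from numbers indexed by subsets. The function below is a device of this kind, written as a maximum in the manner of Graf (1990), and we claim as new only its use for cokriging.

For $A\subset\{1,\ldots,p\}$, let $V_A$ be the corresponding principal submatrix and put

$$
q_A(\mathbf y)=\mathbf y_A'V_A^{-1}\mathbf y_A,\qquad \tau_A=|A|/\sqrt{\det V_A},
$$

with $q_\emptyset=\tau_\emptyset=0$. Write $q(\mathbf y)=\mathbf y'V^{-1}\mathbf y$. The quadratic form $q-q_A$ is nonnegative, and it is unchanged when a multiple of $V\mathbf e_j$, $j\in A$, is added to its argument. Define the convex function

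$$
F(\mathbf y)=\max_A\{q(\mathbf y)-q_A(\mathbf y)+\tau_A^2\}.
$$

Given $\mathbf y$, let $A$ be a maximizer with as many elements as possible. Comparison with the empty set shows that $q_A(\mathbf y)\le\tau_A^2$. Suppose that $|y_j|\le1$ for some $j\notin A$. Put $\kappa^2=V_{jA}V_A^{-1}V_{Aj}$ with $\kappa\ge0$, so that $\det V_{A\cup\{j\}}=(1-\kappa^2)\det V_A$. The Cauchy–Schwarz inequality and $\det V_A\le1$ give

$$
\begin{aligned}
q_{A\cup\{j\}}(\mathbf y)-q_A(\mathbf y)
&=\frac{(y_j-V_{jA}V_A^{-1}\mathbf y_A)^2}{1-\kappa^2}
\le\frac{(1+\kappa\tau_A)^2}{1-\kappa^2}\\
&\le\frac{(1+\tau_A)^2}{1-\kappa^2}-\tau_A^2
\le\tau_{A\cup\{j\}}^2-\tau_A^2 .
\end{aligned}
$$

Thus $A\cup\{j\}$ is also a maximizer, a contradiction. Hence $A$ contains every $j$ with $|y_j|\le1$, and (10) follows from the invariance of $q-q_A$. Now (11) yields

$$
y_1(0)^2\le q(\mathbf y(0))\le F(\mathbf y(0))\le F(\mathbf 0)=p^2/\det V,
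$$

which is (7).

We turn to the third question. *Let $0<\delta<1$, let $m$ be an integer with $2\le m\le p-1$, and put $K=\lfloor(p-1)/m\rfloor$. There is a correlation matrix $V$ with $\|V-I\|\le\delta$ such that, for every $0<\eta\le1$, some design with two sites per variable has*

$$
\min\{\rho,\ 2\|w\|_2^2\}>\frac{\delta^2}{4}\left(\frac{\delta\log m}{2\pi}\right)^{2(K-1)}. \tag{12}
$$

The choice $m=\lceil e^{4\pi/\delta}\rceil$ gives the lower bound in (5). The choice $m=\lceil p^\gamma\rceil$ with $2\pi/c<\gamma<1-\beta$ gives (4). By continuity the sites may be taken rational, so that they lie on a grid $\{i/n\}$ for some $n$.

The idea is to arrange the variables in a chain of blocks, and to place the sites so that each block sees only a triangular half of its correlations with the preceding block. Removing a triangular half of an $m\times m$ matrix can multiply its norm by a factor of order $\log m$ (Kwapień and Pełczyński, 1970). Oswald (1994) used this fact to slow down the Gauss–Seidel iteration. Here the factor is gained once for each link of the chain.

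To prove (12), we first change the time scale. With $t=e^{2\alpha s}$, the process $\mathbf B(t)=\sqrt t\,\mathbf Y(s)$ is a Brownian motion with covariance $V\min(t,t')$. The cokriging error equals $\sum_j\int g_j\,dB_j$, where $g$ is the step function

$$
g=\mathbf e_1 1_{(0,1]}-\sum_{j=1}^p\sum_{s\in O_j}e^{-\alpha s}w_j(s)\,\mathbf e_j1_{(0,e^{2\alpha s}]}. \tag{13}
$$

If $t_1<\cdots<t_n$ are the transformed sites of $Y_j$, we call $(0,t_1],(t_1,t_2],\ldots,(t_{n-1},t_n]$ its cells. The error is uncorrelated with the observations if and only if

$$
\frac1{|C|}\int_C(Vg)_j\,dt=0\quad\text{for every }j\text{ and every cell }C\text{ of }Y_j. \tag{14}
$$

Label $Km$ of the auxiliary variables by pairs $(k,i)$, with $1\le k\le K$ and $1\le i\le m$. Any remaining variables are taken to be independent of all others. They receive weight 0 and will be disregarded. Set

$$
V_{1,(1,i)}=\frac{\delta}{2\sqrt m},\qquad
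V_{(k,i),(k+1,l)}=-\frac{\delta}{2\pi}\,\frac1{i+l-m-1/2}\quad(k<K),
$$

and complete $V$ by symmetry, with ones on the diagonal and zeros elsewhere.

After its columns are reversed, the matrix $\{1/(i+l-m-1/2)\}$ becomes the Toeplitz matrix $\{1/(i-l+1/2)\}$. The entries of the latter are Fourier coefficients of $\mathrm i\pi e^{-\mathrm i\theta/2}$ on $(0,2\pi)$, so its norm is at most $\pi$. Thus $V-I$ is block tridiagonal, with zero diagonal blocks and off-diagonal blocks of norm at most $\delta/2$. Separating the odd links of the chain from the even ones gives $\|V-I\|\le\delta$.

For $0<\varepsilon<1$, put $x_{k,i}=(-1)^k\varepsilon^{km+i}$. On the transformed scale, observe $Y_1$ at $1\pm\varepsilon$, and observe $Y_{(k,i)}$ at

$$
1+x_{k,i}\quad\text{and}\quad1+x_{k+1,\,m+1-i}.
$$

Each variable $j$ then has two sites $a_j<1<b_j$, and two cells $(0,a_j]$ and $C_j=(a_j,b_j]$. We may write

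$$
g=\mathbf e_11_{(0,1]}-\sum_j\mathbf e_j\left(\xi_j1_{(0,a_j]}+z_j1_{C_j}\right),
$$

and the two weights of $Y_j$ are $\sqrt{a_j}(\xi_j-z_j)$ and $\sqrt{b_j}\,z_j$. Equations (14) form a square linear system in the $\xi_j$ and $z_j$. Its coefficients and right-hand sides are bounded rational functions of $\varepsilon$, so they converge as $\varepsilon\to0$. We will show that the limiting system has exactly one solution. The $\xi_j$ and $z_j$ must then converge to it.

Since $a_j\to1$ and $|C_j|\to0$, the equations for the cells $(0,a_j]$ become $V(\mathbf e_1-\boldsymbol\xi)=\mathbf 0$, whence $\boldsymbol\xi=\mathbf e_1$. Every $C_{(k,i)}$ is negligible in length compared with $C_1$, so the equation for $C_1$ then gives $z_1=1/2$.

The point 1 divides $C_{(k,i)}$ into a long arm, of length $\varepsilon^{km+i}$ on the side $(-1)^k$, and a short arm of negligible relative length. Each $C_{(k+1,l)}$ covers a vanishing fraction of $C_{(k,i)}$. For $k\ge2$, the short arm of $C_{(k-1,l)}$ lies on the side $(-1)^k$ and has length $\varepsilon^{km+m+1-l}$. Therefore,

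$$
\frac{|C_{(k,i)}\cap C_{(k-1,l)}|}{|C_{(k,i)}|}\to
\begin{cases}1,& i+l>m,\\ 0,& i+l\le m.\end{cases}
$$

For $k=1$, the long arm lies in $(1-\varepsilon,1]$, where $g_1=1-z_1$. Put $\mathbf z^{(k)}=(z_{(k,1)},\ldots,z_{(k,m)})'$ and $\mathbf u=m^{-1/2}(1,\ldots,1)'$. The remaining limiting equations are then

$$
\mathbf z^{(1)}=\frac\delta4\,\mathbf u,\qquad \mathbf z^{(k)}=\frac{\delta}{2\pi}H\mathbf z^{(k-1)},\quad 2\le k\le K, \tag{15}
$$

where $H_{il}=1/(i+l-m-1/2)$ if $i+l>m$ and $H_{il}=0$ otherwise. The solution is indeed unique.

The matrix $H$ is symmetric, and $m!\ge(m/e)^m$ gives

$$
\mathbf u'H\mathbf u=\frac1m\sum_{i=1}^m\sum_{l=1}^i\frac1{l-1/2}\ge\frac1m\sum_{i=1}^m(1+\log i)\ge\log m .
$$

Jensen's inequality, applied to the spectral decomposition of $H$, yields $|H^k\mathbf u|^2=\mathbf u'H^{2k}\mathbf u\ge(\log m)^{2k}$. Hence, by (15),

$$
\lim_{\varepsilon\to0}2\|w\|_2^2=1+4\sum_{k=1}^K|\mathbf z^{(k)}|^2\ge1+\frac{\delta^2}4\left(\frac{\delta\log m}{2\pi}\right)^{2(K-1)} .
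$$

Meanwhile $\|\hat w\|_2^2\to1/2$ and $\tilde\sigma^2\le\hat\sigma^2\to0$, so $\rho$ has the same limit as $2\|w\|_2^2$. Any sufficiently small $\varepsilon$ gives (12).

It remains to show that no example can work when $\delta$ is a small multiple of $1/\log p$. *Under model (1), if $\|V-I\|\le\delta$ and $10\,\delta\log(2p)<1$, then every design satisfies*

$$
\|w-\hat w\|_2\le\frac{2\sqrt3\,\delta}{1-10\,\delta\log(2p)}. \tag{16}
$$

The choice $V=I$ shows that $R(p,\delta)\ge1$, so (6) and (16) imply (3).

To prove (16), consider left-continuous step functions $f:(0,\infty)\to\mathbb R^p$ with finitely many jumps and bounded support. Let $Pf$ be obtained by replacing each component $f_j$ by its average on each cell of $Y_j$, and by 0 outside those cells. The function (13) formed with the kriging weights is $\hat g=(I-P)\mathbf e_11_{(0,1]}$. We have $(I-P)g=\hat g$ by (13), and $PVg=0$ by (14). Hence

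$$
g=\hat g-P(V-I)g. \tag{17}
$$

We need a norm that controls jumps and in which $P$ has norm $O(\log p)$ for every design. Let $N(f)$ be the number of jump points of $f$, and let $D(f)^2$ be the sum of the squared Euclidean lengths of its jumps. With $\|f\|_\infty=\sup_t|f(t)|$, define

$$
\langle f\rangle=\sqrt{N(f)}\,\|f\|_\infty,\qquad
\|f\|_*=\inf\Big\{\sum_k\langle f^{(k)}\rangle: f=\sum_kf^{(k)}\Big\},
$$

where the infimum is over finite sums of step functions. Norms of this type, and the greedy approximation used below, come from the theory of functions of bounded quadratic variation (Bergh and Peetre, 1974; Koch and Tataru, 2005). Both $D$ and $\|\cdot\|_*$ satisfy the triangle inequality, and $\|(V-I)f\|_*\le\delta\|f\|_*$. We are going to show that

$$
D(Pf)\le2\|f\|_*,\qquad \|Pf\|_*\le10\log(2p)\,\|f\|_*. \tag{18}
$$

Assume (18) for the moment. The function $\hat g$ has at most three jumps and $\|\hat g\|_\infty\le1$. Equation (17) therefore gives

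$$
\|g\|_*\le\sqrt3+10\,\delta\log(2p)\|g\|_*,\qquad D(g-\hat g)\le2\delta\|g\|_* .
$$

Since $\|g\|_*$ is finite, $D(g-\hat g)$ is at most the right-hand side of (16). By (13),

$$
D(g-\hat g)^2=\sum_j\sum_{s\in O_j}e^{-2\alpha s}\{w_j(s)-\hat w_j(s)\}^2 .
$$

Reflecting the design about 0 gives the same bound with $e^{2\alpha s}$ in place of $e^{-2\alpha s}$. Averaging the two bounds proves (16), because $\cosh(2\alpha s)\ge1$.

By the triangle inequality, it suffices to prove (18) with $\langle f\rangle$ in place of $\|f\|_*$ on the right. Let $f\ne0$ and $h=Pf$. Each component of $h$ is bounded by $\|f\|_\infty$. The component $h_j$ can jump only at a site of $Y_j$, and only if $f$ jumps strictly between the two neighboring sites of $Y_j$, where 0 and $\infty$ stand in for missing neighbors. Each jump of $f$ thus accounts for at most two jumps of $h_j$. It follows that

$$
\|h\|_\infty\le\sqrt p\,\|f\|_\infty,\qquad N(h)\le2pN(f). \tag{19}
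$$

Next, for any $0<t_0<t_1<\cdots<t_n$,

$$
\sum_{i=1}^n|h(t_i)-h(t_{i-1})|^2\le4\langle f\rangle^2. \tag{20}
$$

To see this, let $0<\theta<1$. Put $\phi_{j,\theta}(t)=a+\theta(b-a)$ if $t$ lies in a cell $(a,b]$ of $Y_j$, and $\phi_{j,\theta}(t)=\infty$ otherwise, with the convention $f(\infty)=0$. Then $\phi_{j,\theta}$ is nondecreasing and

$$
h_j(t)=\int_0^1f_j(\phi_{j,\theta}(t))\,d\theta .
$$

Let $\mathbf c_1,\ldots,\mathbf c_{N(f)},\mathbf 0$ be the successive values of $f$. Along a nondecreasing sequence of points, each of them enters at most two nonzero increments. The squared increments of $f_j$ along such a sequence therefore sum to at most $4\sum_kc_{kj}^2$. Applying Jensen's inequality in $\theta$ and summing over $j$ gives (20). Taking one $t_i$ in each interval of constancy of $h$ gives the first inequality in (18).

For the second, put $\mu_k=2^{-k}\sqrt p\,\|f\|_\infty$ and construct $h^{(k)}$ by scanning the intervals of constancy of $h$ from right to left. Start with the value $\mathbf 0$. Keep the current value as long as $h$ stays within $\mu_k$ of it, and otherwise reset it to the value of $h$. Then $\|h-h^{(k)}\|_\infty\le\mu_k$, and $h^{(k)}$ jumps only where $h$ does. Also, $h^{(0)}=0$ by (19), and $N(h^{(k)})\le4\langle f\rangle^2/\mu_k^2$ by (20).

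The difference $h^{(k)}-h^{(k-1)}$ thus has at most $5\langle f\rangle^2/\mu_k^2$ jumps and is bounded by $3\mu_k$, so that

$$
\langle h^{(k)}-h^{(k-1)}\rangle\le3\sqrt5\,\langle f\rangle .
$$

With $L=\lfloor\log_2p\rfloor$, (19) gives

$$
\langle h-h^{(L)}\rangle\le\sqrt{2pN(f)}\,\mu_L\le2\sqrt2\,\langle f\rangle .
$$

Adding these $L+1$ pieces, we obtain

$$
\|h\|_*\le\left(3\sqrt5\log_2p+2\sqrt2\right)\langle f\rangle\le10\log(2p)\,\langle f\rangle .
$$

This proves (18), and with it (16) and (3).
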